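# Sharp Spectral Bounds for the Neural Tangent Kernel of Residual Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual and feed-forward ReLU networks are known to have neural tangent kernels with the same eigenvalue decay, $k^{-d}$ at frequency $k$ on $\mathbb S^{d-1}$, and hence the same function space. We show that this equivalence relies on the blocks having separate weights, and we determine how far it can fail. If all $L$ blocks are tied and scaled by $1/L$, the eigenvalues are of order $k^{-d}(1/k+1/L)$, uniformly in $k$ and $L$. The infinite-depth kernel therefore decays as $k^{-d-1}$, and its function space is strictly smaller than that of the Laplace kernel. We prove a matching lower bound for every way of tying the blocks under a stable scaling, and we classify the decay profiles that tying produces. Their exponents fill exactly the interval $[d,d+1]$. Soft sharing attains every larger exponent. Without skip connections, sharing does not change the kernel.

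## 1 Introduction

Neural tangent kernels (NTKs; Jacot et al., 2018) allow architectures to be compared through the functions they favor. Tirer et al. (2020) proposed that the kernel of a residual network, ResNTK, favors smoother functions than the kernel of a fully connected network, FC-NTK. Belfer et al. (2021) showed that the two have the same order of smoothness. The eigenvalues of ResNTK decay as $k^{-d}$, so its Reproducing Kernel Hilbert Space (RKHS) contains the same functions as those of FC-NTK and the Laplace kernel.

Tuning the scale $\alpha$ of the residual branch does not help. Their expansion shows that ResNTK has a cusp on the diagonal, of slope at least $1/(2\pi)$ for every $\alpha$ and every depth $L$. With $\alpha=L^{-\gamma}$, $1/2<\gamma\le1$, it collapses to the two-layer kernel as $L\to\infty$.

These results concern blocks with separate weights. The scale $\alpha=1/L$, however, is the natural one when a single block is applied repeatedly, as in a discretized neural ODE (Chen et al., 2018). We keep the architecture, activation and trained layers of Belfer et al., and let the blocks share parameters. Our contributions are the following.

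1. **A smoother residual kernel.** With fully tied blocks and $\alpha=1/L$, the eigenvalues are of order $k^{-d}(1/k+1/L)$. At infinite depth the cusp disappears, and the RKHS is the Sobolev space $H^{(d+1)/2}$ instead of $H^{d/2}$. Sharing weights in a feed-forward network leaves FC-NTK unchanged.
2. **A matching lower bound.** Under a stable scaling, no assignment of weights to blocks gives faster decay. The attainable limits are exactly $k^{-d}\varphi(k)$, up to constants, with $\varphi$ nonincreasing and $k\varphi(k)$ nondecreasing.
3. **Arbitrary exponents from soft sharing.** Blocks that mix common templates attain $k^{-d}(k^{-\beta}+1/L)$ for any $\beta\ge1$. The term $k^{-d}/L$ is unavoidable.

The spectral results all come from one estimate. It bounds $k^d\lambda_k$ from both sides by the weighted fraction of pairs of blocks whose pre-activations are within an angle of about $1/k$.

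## 2 Previous work

Geifman et al. (2020), Bietti & Bach (2021) and Chen & Xu (2021) identified the RKHS of FC-NTK with that of the Laplace kernel. Huang et al. (2020) and Tirer et al. (2020) derived ResNTK, and Belfer et al. (2021) found its spectrum. Later work treated convolutional residual kernels (Barzilai et al., 2023) and the effect of $\alpha$ on generalization (Yu et al., 2026), again with separate weights. Faster decay is known to arise from smoother activations or from training only the last layer (Bietti & Bach, 2021). We use neither device.

Yang (2020) established infinite-width limits for general architectures with shared weights, and we use his theorem to compute our kernel. Alemohammad et al. (2021) observed that tying does not affect the NTK of a recurrent network on inputs of equal length. Our Lemma 5.2 is the feed-forward form of that observation.

Two papers on tied residual networks are closest to ours. Muça Cirone et al. (2023) derived a two-parameter differential equation for the covariance kernel. Gao et al. (2025) derived the NTK of a neural ODE and proved that it is strictly positive definite, for non-polynomial activations with a Lipschitz derivative. The two-index recursions below are of the same kind as theirs. To our knowledge, the eigenvalue decay of such kernels had not been determined.

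Sharing through linear combinations of templates follows Savarese & Maire (2019). Marion et al. (2022) and Benning et al. (2026) studied large-depth limits of hidden states under correlated initialization. In our model the sharing also constrains training, which puts cross-block terms into the NTK.

Our proofs work with Taylor coefficients, as do Chen & Xu (2021) and Murray et al. (2023). We read composed kernels as probability generating functions, following Liang & Tran-Bach (2020). The endpoint expansions used by Belfer et al. describe $k\to\infty$ at fixed $L$, whereas we need estimates that are uniform in both.

## 3 Preliminaries

Let $d\ge2$, $\mathbf x,\mathbf z\in\mathbb S^{d-1}$ and $u=\mathbf x^T\mathbf z$. The eigenfunctions of a kernel $f(u)$ under the uniform probability measure are the spherical harmonics. We write $\lambda_k(f)$ for the eigenvalue at frequency $k$. The arc-cosine kernels (Cho & Saul, 2009) are

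$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},$$

and we put $\kappa(u)=\kappa_1(u)+u\kappa_0(u)$.

### 3.1 Residual networks with shared weights

We use the bias-free network of Belfer et al., with width $m$ and ReLU activation $\sigma$:

$$\mathbf x_0=\frac{A\mathbf x}{\sqrt m},\qquad \mathbf x_i=\mathbf x_{i-1}+\frac{\alpha}{\sqrt m}V_i\,\sigma\Big(\sqrt{\tfrac2m}\,W_i\mathbf x_{i-1}\Big),\qquad g=\mathbf v^T\mathbf x_L .$$

The weights of block $i\in[L]$ are

$$W_i=\sum_b\Phi_{ib}\bar W_b,\qquad V_i=\sum_b\Phi_{ib}\bar V_b,$$

where $\Phi$ is a fixed matrix with rows of unit norm. The entries of $A,\mathbf v,\bar W_b,\bar V_b$ are independent standard normals. The templates $\bar W_b,\bar V_b$ are trained, while $A$ and $\mathbf v$ stay fixed.

We call $R=\Phi\Phi^T$ the *sharing pattern* and assume that its entries are nonnegative. It is a *tying pattern* if every block uses a single template, so that $R_{ij}\in\{0,1\}$. Tied blocks need not be adjacent. Separate weights correspond to $R=I$, and full tying to $R_{ij}\equiv1$.

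For an integer interval $I\subseteq[L]$ define

$$\omega_{ij}=\alpha^2R_{ij},\qquad T(I)=\sum_{i,j\in I}\omega_{ij},\qquad T=T([L]),\qquad w_{ij}=\frac{\omega_{ij}}T .$$

**Throughout, the scaling is assumed stable:** $0<T\le T_0$ for a fixed $T_0$. For $R=I$ we have $T=\alpha^2L$, so this includes $\alpha=L^{-\gamma}$ with $\gamma\ge1/2$. For full tying, $T=\alpha^2L^2$.

Constants in $\lesssim$ and $\asymp$ depend only on $d$, on $T_0$, and on the parameters $p,\beta$ where these appear. They do not depend on $k$, $L$, $\alpha$ or $R$.

### 3.2 NTK for shared weights

**Lemma 3.1.** *As $m\to\infty$, the NTK converges almost surely to*

$$\Theta(u)=\sum_{i,j\in[L]}\omega_{ij}\,q_iq_j\,B_{ij}(u)\,\kappa(U_{ij}(u)),\tag{1}$$

*where $q_i=\sqrt{K_{ii}(1)}$, $U_{ij}=R_{ij}K_{ij}/(q_iq_j)$, and*

$$K_{ij}(u)=u+\sum_{a<i,\ b<j}\omega_{ab}\,q_aq_b\,\kappa_1(U_{ab}(u)),\tag{2}$$

$$B_{ij}(u)=1+\sum_{a>i,\ b>j}\omega_{ab}R_{ab}\,\kappa_0(U_{ab}(u))\,B_{ab}(u).\tag{3}$$

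We normalize $\boldsymbol r=\Theta/\Theta(1)$ and write $\lambda_k=\lambda_k(\boldsymbol r)$. For $R=I$ this is ResNTK. A *limit kernel* is a uniform limit on $[-1,1]$ of such kernels with $L\to\infty$. Thus width tends to infinity before depth. The appendices contain the proofs.

## 4 Spectral analysis of ResNTK with shared weights

### 4.1 A general estimate

The following picture motivates the results. For inputs at a small angle $\theta$, the term $(i,j)$ of (1) has a singular part resembling $-\sqrt{\theta^2+h^2}$. Here $h$ is the angle between the pre-activations of blocks $i$ and $j$ on one input. With separate weights only $i=j$ contributes, so $h=0$ and there is a cusp. With tied weights $h$ is averaged over an interval, which turns $|\theta|$ into $\theta^2\log(1/|\theta|)$.

To make this precise, define for $i\le j$

$$\rho_{ij}=\rho_{ji}=1-R_{ij}+T([i,j)),\qquad F_k=\sum_{(i,j):\ \rho_{ij}\le k^{-2}}w_{ij}.$$

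Lemma A.3 shows that $\rho_{ij}$ is comparable to $h^2$. Let $F_k'$ be the same sum restricted to pairs with $T([1,\min(i,j)))\ge k^{-2}$. This restriction discards the earliest blocks, which see a nearly linear function of the input.

**Theorem 4.1.** *For every sharing pattern, every integer $p\ge1$ and every even $k\ge2$,*

$$k^{-d}F_k\ \lesssim\ \lambda_k\ \lesssim\ k^{-d}\sum_{i,j}\frac{w_{ij}}{(1+k^2\rho_{ij})^{p}} .$$

*For odd $k\ge3$ the same holds with $F_k'$ in place of $F_k$.*

For $R=I$ we have $F_k=1$, which gives the rate $k^{-d}$ of Belfer et al.

### 4.2 Eigenvalue decay for tied weights

Our main example is the fully tied network.

**Theorem 4.2.** *Let $\boldsymbol r_{\rm tied}^{(L)}$ be the kernel with $R_{ij}\equiv1$ and $\alpha=1/L$. For all $L\ge2$ and $k\ge1$,*

$$\lambda_k\asymp k^{-d}\Big(\frac1k+\frac1L\Big).$$

*As $L\to\infty$, these kernels converge uniformly to a kernel $\boldsymbol r_{\rm tied}^{(\infty)}$ with $\lambda_k\asymp k^{-d-1}$.*

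At finite depth, the faster decay holds up to frequency of order $L$. Odd and even frequencies have the same order. With separate weights and the same $\alpha$, the odd eigenvalues beyond $k=1$ tend to zero (Belfer et al., 2021).

One might hope to gain more by looping a stack of blocks or by interleaving several tied groups. We show that this is impossible.

Scan $[L]$ from the left, closing an interval $I$ as soon as $T(I)\ge k^{-2}$. This gives the *$k$-partition* $I_1,\dots,I_M$, whose last interval may fall short of the threshold. Put

$$Q_k=\frac1T\sum_{a=1}^M T(I_a).$$

**Theorem 4.3.** *Let $k\ge2$ be even.*

*(a) Every sharing pattern satisfies $k^{-d}/L\lesssim\lambda_k\lesssim k^{-d}$.*

*(b) Every tying pattern satisfies*

$$\lambda_k\asymp k^{-d}F_k\asymp k^{-d}Q_k\gtrsim k^{-d}\Big(\frac1k+\frac1L\Big).$$

*If $T\ge1$ and $L\ge2$, then (b) also holds for all odd $k\ge3$.*

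Up to constants, $T(I)$ is the squared distance that the hidden state moves across $I$. So $Q_k$ is the normalized quadratic variation of the path $\mathbf x_0,\dots,\mathbf x_L$ at resolution $1/k$. Separate weights give orthogonal increments, and $Q_k=1$. Full tying gives a path of bounded length, and $Q_k\asymp1/k$ for $k\le L$. The triangle inequality rules out anything smaller.

We can also describe everything between these extremes. Call $\varphi:\{1,2,\dots\}\to(0,1]$ *admissible* if $\varphi(1)=1$, $\varphi$ is nonincreasing, and $k\varphi(k)$ is nondecreasing.

**Theorem 4.4.** *Every limit kernel of tying patterns with $1\le T\le T_0$ satisfies*

$$\lambda_k\asymp k^{-d}\varphi(k),\qquad k\ge1,$$

*for some admissible $\varphi$. Conversely, every admissible $\varphi$ arises in this way with $T_0=4$. In particular, $\lambda_k\asymp k^{-\eta}$ is attainable if and only if $d\le\eta\le d+1$.*

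### 4.3 Eigenvalue decay for soft sharing

The barrier $d+1$ is specific to tying. When $R$ takes intermediate values, pre-activations can separate faster than the hidden state moves.

**Theorem 4.5.** *Let $\beta\ge1$, $\alpha=1/L$ and $R_{ij}=\exp(-|(i-j)/L|^{2/\beta})$. For all $L\ge2$ and $k\ge1$,*

$$\lambda_k\asymp k^{-d}\Big(\frac1{k^{\beta}}+\frac1L\Big).$$

*Hence there is a limit kernel with $\lambda_k\asymp k^{-d-\beta}$.*

## 5 Comparison with ResNTK and FC-NTK

A zonal kernel with $\lambda_k\asymp(1+k)^{-2s}$ has the Sobolev space $H^s=H^s(\mathbb S^{d-1})$ as its RKHS. For ResNTK and FC-NTK with $L\ge2$, and for the Laplace kernel, this space is $H^{d/2}$ (Belfer et al., 2021, Theorem 5.1). Section 4, together with $\lambda_0\ge\lambda_2$ (Lemma B.1), gives the following.

**Theorem 5.1.** *The RKHS of $\boldsymbol r_{\rm tied}^{(\infty)}$ is $H^{(d+1)/2}\subsetneq H^{d/2}$. The space $H^s$ is the RKHS of a limit kernel of tying patterns if and only if $d/2\le s\le(d+1)/2$. It is the RKHS of a limit kernel of general sharing patterns if and only if $s\ge d/2$.*

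The effect requires the skip connections.

**Lemma 5.2.** *Consider the fully connected network $\mathbf x_0=\mathbf x$, $\mathbf x_i=\sqrt{2/m}\,\sigma(W_i\mathbf x_{i-1})$, with output $\mathbf v^T\mathbf x_L$. If $W_2,\dots,W_L$ are shared according to any pattern, its infinite-width NTK equals FC-NTK.*

The difference also appears in the shape of the kernel. With separate weights, Lemma 4.5 of Belfer et al. gives

$$1-\boldsymbol r(\cos\theta)\sim\frac{1+\alpha^2L}{2\pi(1+\alpha^2)}\,\theta\qquad(\theta\downarrow0).$$

Tying reduces this slope to order $1/L$.

**Lemma 5.3.** *For $2\le L\le\infty$ and $0<\theta\le1/2$,*

$$1-\boldsymbol r_{\rm tied}^{(L)}(\cos\theta)\asymp\frac\theta L+\theta^2\log\frac1\theta .$$

*Every kernel interpolant built from $\boldsymbol r_{\rm tied}^{(\infty)}$ is continuously differentiable on the sphere, including at the training points.*

## 6 Conclusion

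Skip connections and weight sharing each leave the $k^{-d}$ law intact, but together they change it. Tying gains at most one power of frequency, full tying attains this gain, and soft sharing can gain any power. The smoothing proposed by Tirer et al. therefore does occur at the level of function spaces, in the infinite-depth limit with shared weights.

Our results assume a stable scaling, nonnegative correlations and a linear readout. They do not address finite width, or tied networks with $\alpha L\to\infty$.

## References

- Alemohammad, S., Wang, Z., Balestriero, R., and Baraniuk, R. The recurrent neural tangent kernel. ICLR, 2021.
- Azevedo, D. and Menegatto, V. A. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory* 177, 2014.
- Barzilai, D., Geifman, A., Galun, M., and Basri, R. A kernel perspective of skip connections in convolutional networks. ICLR, 2023.
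- Belfer, Y., Geifman, A., Galun, M., and Basri, R. Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093, 2021.
- Benning, F., Nourdin, I., and Peccati, G. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.
- Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- Chen, L. and Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. NeurIPS, 2018.
- Cho, Y. and Saul, L. Kernel methods for deep learning. NIPS, 2009.
- Gao, T., Sun, S., Liu, H., and Gao, H. Global convergence in neural ODEs: Impact of activation functions. ICLR, 2025.
- Geifman, A., Yadav, A., Kasten, Y., Galun, M., Jacobs, D., and Basri, R. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
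- Huang, K., Wang, Y., Tao, M., and Zhao, T. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. arXiv:2002.06262, 2020.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- Liang, T. and Tran-Bach, H. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.
- Marion, P., Fermanian, A., Biau, G., and Vert, J.-P. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.
- Muça Cirone, N., Lemercier, M., and Salvi, C. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. ICML, 2023.
- Murray, M., Jin, H., Bowman, B., and Montúfar, G. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.
- Rosenthal, H. P. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.
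- Savarese, P. and Maire, M. Learning implicitly recurrent CNNs through parameter sharing. ICLR, 2019.
- Tirer, T., Bruna, J., and Giryes, R. Kernel-based smoothness analysis of residual networks. arXiv:2009.10008, 2020.
- Yang, G. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- Yu, Z., Chen, G., Lai, J., Li, B., and Tian, S. Branch scaling manifests as implicit architectural regularization for improving generalization in overparameterized ResNets. ICML, 2026. arXiv:2403.04545.

# Appendix

## A The kernel and its basic properties

### A.1 The infinite-width limit

We use the Master Theorem of Yang (2020) in the following form. Consider the forward and backward passes of a fixed network on finitely many inputs. Suppose they are built from Gaussian initial vectors with i.i.d. coordinates, polynomially bounded coordinatewise maps, and products with $G/\sqrt m$ or $G^T/\sqrt m$, for independent standard Gaussian matrices $G$. Suppose also that the readout vector is centered, independent of the other parameters, and used nowhere else in the forward pass.

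Then each vector $\mathbf y$ has an associated random variable $Z^{\mathbf y}$, with $\mathbf y^T\mathbf y'/m\to\mathbb EZ^{\mathbf y}Z^{\mathbf y'}$ almost surely. These variables obey three rules:

- Coordinatewise maps act on them in the same way as on the vectors.
- For each matrix $G$, and likewise for $G^T$, the variables $Z^{G\mathbf y/\sqrt m}$ are centered and jointly Gaussian, with covariances $\mathbb EZ^{\mathbf y}Z^{\mathbf y'}$.
- The families belonging to different matrices are independent of each other and of the initial vectors. Here $G$ and $G^T$ count as different.

**Proof of Lemma 3.1.** Put

$$\mathbf y_i=\sqrt m\,\mathbf x_i,\qquad \mathbf h_i=\frac{W_i\mathbf y_{i-1}}{\sqrt m},\qquad \mathbf a_i=\sqrt2\,\sigma(\mathbf h_i),$$

$$\boldsymbol\delta_i=\frac{\partial g}{\partial\mathbf x_i},\qquad \mathbf e_i=\sqrt2\,\sigma'(\mathbf h_i)\odot\frac{V_i^T\boldsymbol\delta_i}{\sqrt m}.$$

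Then $\mathbf y_0=A\mathbf x$, $\boldsymbol\delta_L=\mathbf v$, and

$$\mathbf y_i=\mathbf y_{i-1}+\frac{\alpha V_i\mathbf a_i}{\sqrt m},\qquad \boldsymbol\delta_{i-1}=\boldsymbol\delta_i+\frac{\alpha W_i^T\mathbf e_i}{\sqrt m}.$$

Write $\langle\cdot,\cdot\rangle$ for the limit of the inner product divided by $m$, with the first vector evaluated at $\mathbf x$ and the second at $\mathbf z$. Define $K_{ij}=\langle\mathbf y_{i-1},\mathbf y_{j-1}\rangle$ and $B_{ij}=\langle\boldsymbol\delta_i,\boldsymbol\delta_j\rangle$.

Expanding in templates shows that applying the matrices of blocks $i$ and $j$ multiplies a covariance by $R_{ij}$. Together with the arc-cosine formulas, this gives

$$\langle\mathbf h_i,\mathbf h_j\rangle=R_{ij}K_{ij},\qquad \langle\mathbf a_i,\mathbf a_j\rangle=q_iq_j\kappa_1(U_{ij}),\qquad\langle\mathbf e_i,\mathbf e_j\rangle=R_{ij}B_{ij}\kappa_0(U_{ij}).$$

Summing the increments of $\mathbf y$ and $\boldsymbol\delta$ yields (2) and (3).

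Finally, $\partial g/\partial V_i=\frac\alpha m\boldsymbol\delta_i\mathbf a_i^T$ and $\partial g/\partial W_i=\frac\alpha m\mathbf e_i\mathbf y_{i-1}^T$. By the chain rule, the kernel with respect to the templates tends to

$$\alpha^2\sum_{i,j}R_{ij}\big(B_{ij}\langle\mathbf a_i,\mathbf a_j\rangle+K_{ij}\langle\mathbf e_i,\mathbf e_j\rangle\big),$$

which is (1). ∎

### A.2 Bounds that are uniform in depth

**Lemma A.1.** *Let $f_{ij},f_0,\Lambda\ge0$, and suppose that for all $i,j$*

$$f_{ij}\le f_0+\Lambda\sum_{a,b<\max(i,j)}\omega_{ab}f_{ab}.$$

*Then $f_{ij}\le f_0e^{\Lambda T}$. The same holds if the sum runs over $a,b>\min(i,j)$.*

*Proof.* Let $M_n=\max_{i,j\le n}f_{ij}$ and $\omega_n=\sum_{\max(a,b)=n}\omega_{ab}$. Then $M_n\le f_0+\Lambda\sum_{l<n}\omega_lM_l$. By induction, $M_n\le f_0\prod_{l<n}(1+\Lambda\omega_l)\le f_0e^{\Lambda T}$. For the second claim, reverse the indices. ∎

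We have $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Hence $\kappa_0,\kappa_1,\kappa$ have nonnegative Taylor coefficients. By the arcsine series, the $n$th coefficient is $O(n^{-5/2})$ for $\kappa_1$, and $O(n^{-3/2})$ for $\kappa_0$ and $\kappa$. For $\kappa$ it is $\asymp n^{-3/2}$ when $n\ge2$ is even.

Each $U_{ij}$ is a correlation, so $|U_{ij}|\le1$. By induction, $K_{ij},U_{ij},B_{ij}$ and $\Theta$ are power series with nonnegative, summable coefficients.

**Lemma A.2.** *The numbers $q_iq_j$, $K_{ij}(1)$, $K_{ij}'(1)$ and $B_{ij}(1)$ lie in $[1,e^T]$. Moreover, $\Theta(1)\asymp T$.*

*Proof.* The lower bounds follow from (2) and (3). Since $\kappa_1\le1$,

$$q_iq_j\le\max(q_i^2,q_j^2)\le1+\sum_{a,b<\max(i,j)}\omega_{ab}q_aq_b.$$

Lemma A.1 gives $K_{ij}(1)\le q_iq_j\le e^T$. Differentiating (2) gives $K_{ij}'(1)\le1+\sum_{a<i,b<j}\omega_{ab}K_{ab}'(1)$. Apply Lemma A.1 to this inequality and to (3). The last claim follows from $\kappa(U_{ij}(1))\in[1/\pi,2]$. ∎

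Put $\epsilon_{ij}=1-U_{ij}(1)\in[0,1]$.

**Lemma A.3.** *$\epsilon_{ij}\asymp\rho_{ij}$.*

*Proof.* The matrix with entries $\omega_{ab}q_aq_b\kappa_1(U_{ab}(1))$ is the covariance of the residual increments. It is therefore the Gram matrix of some vectors $\xi_a$. Its entries lie between $\omega_{ab}/\pi$ and $e^T\omega_{ab}$. With $\zeta_i=\sum_{a<i}\xi_a$ and $i\le j$, we get

$$K_{ij}(1)=1+\zeta_i^T\zeta_j,\qquad\|\zeta_i-\zeta_j\|^2\asymp T([i,j)).$$

Let $c=K_{ij}(1)/(q_iq_j)\in[0,1]$. Then

$$2q_iq_j(1-c)\le\|\zeta_i-\zeta_j\|^2\le q_i^2q_j^2-K_{ij}(1)^2\le2q_i^2q_j^2(1-c).$$

The first inequality is $2q_iq_j\le q_i^2+q_j^2$. After expanding, the second is $(\zeta_i^T\zeta_j)^2\le\|\zeta_i\|^2\|\zeta_j\|^2$. Thus $1-c\asymp T([i,j))$. Finally, $\epsilon_{ij}=1-R_{ij}c$ lies between the maximum and the sum of $1-R_{ij}$ and $1-c$. ∎

## B Proof of the general estimate

### B.1 Monomials and generating functions

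Let $\mu_{k,n}=\lambda_k(u^n)$. It vanishes unless $n\ge k$ and $n-k$ is even. In that case the Funk–Hecke and Rodrigues formulas give (see Azevedo & Menegatto, 2014)

$$\mu_{k,n}=\frac{\Gamma(d/2)\,n!}{2^n\,\Gamma(\frac{n-k}2+1)\,\Gamma(\frac{n+k+d}2)}.$$

**Lemma B.1.** *For $k\ge2$ and $n\ge0$,*

$$\mu_{k,n}\lesssim k^{1-d}\min(1,n/k^2)^{p+2}.$$

*If also $n\ge k^2$ and $n-k$ is even, then $\mu_{k,n}\gtrsim n^{(1-d)/2}$. Moreover, $1\ge\lambda_k\ge\lambda_{k+2}$ for all $k\ge0$.*

*Proof.* Let $n\ge1$. Stirling's formula gives $\mu_{j,n}\asymp n^{(1-d)/2}$ for the $j\in\{0,1\}$ with the parity of $n$. For every $j\le n$ of that parity,

$$\frac{\mu_{j+2,n}}{\mu_{j,n}}=\frac{n-j}{n+j+d}\le\exp\Big(-\frac{2j+2}{(d+2)n}\Big).$$

Multiplying these ratios gives $\mu_{k,n}\lesssim n^{(1-d)/2}e^{-ck^2/n}$ with $c=c(d)>0$. This implies the upper bound.

If $j<k$ and $n\ge k^2$, the ratio is at least $\exp(-2(2k+d)/n)$. There are at most $k/2$ factors, so their product is bounded below. This gives the lower bound.

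The last claim holds because $\mu_{k+2,n}\le\mu_{k,n}\le1$, and the coefficients of $\boldsymbol r$ are nonnegative with sum one. ∎

For a fixed pair $(i,j)$, let $X$ be the integer-valued random variable with $\mathbb Eu^X=K_{ij}(u)/K_{ij}(1)$. Let $S_n$ be a sum of $n$ independent copies of $X$. By (2) and Lemma A.2,

$$\mathbb EX\le e^{T_0},\qquad \mathbb P(X=1)\ge e^{-T_0},\qquad\mathbb P(X=0)\ge\frac{e^{-T_0}}\pi\,T([1,\min(i,j))).\tag{4}$$

For $f=\sum_n f_nu^n$ with nonnegative summable coefficients,

$$f(U_{ij}(u))=\sum_nf_n(1-\epsilon_{ij})^n\,\mathbb Eu^{S_n}.\tag{5}$$

### B.2 Upper bound

Fix an integer $N\ge1$ and define

$$\chi(y)=\min(1,y/N)^{p+2},\qquad[f]=\sum_nf_n\chi(n),$$

$$\psi_{ij}=(1+N\epsilon_{ij})^{-p},\qquad\Psi=\sum_{i,j}w_{ij}\psi_{ij}.$$

Note that $(2N)^{-p}\le\Psi\le1$. Since $\chi(y+y')\le2^{p+2}(\chi(y)+\chi(y'))$, series with nonnegative coefficients satisfy

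$$[f\tilde f]\lesssim[f]\,\tilde f(1)+f(1)\,[\tilde f].\tag{6}$$

**Lemma B.2.** *For every pair $(i,j)$,*

$$[\kappa_1(U_{ij})]\lesssim N^{-3/2}\psi_{ij}+[K_{ij}],$$

$$[\kappa_0(U_{ij})]+[\kappa(U_{ij})]\lesssim N^{-1/2}\psi_{ij}+N^{1/2}[K_{ij}].$$

*Proof.* Rosenthal's inequality (Rosenthal, 1970) states that independent nonnegative variables satisfy

$$\mathbb E\Big(\sum_l Y_l\Big)^s\le C_s\Big(\Big(\sum_l\mathbb EY_l\Big)^s+\sum_l\mathbb EY_l^s\Big),\qquad s\ge1.$$

Apply it with $s=p+2$ and $Y_l=\min(1,X_l/N)$. We have $\chi(S_n)\le(\sum_{l\le n} Y_l)^s$, $\mathbb EY_l\lesssim1/N$ and $\mathbb EY_l^s\le[K_{ij}]$. For $n>N$, use $\chi(S_n)\le1=\chi(n)$ instead. The two cases give

$$\mathbb E\chi(S_n)\lesssim\chi(n)+n[K_{ij}]\mathbf 1_{n\le N}.$$

Next, $(1-\epsilon)^n\lesssim(1+n\epsilon)^{-p}$ and $\min(1,n/N)(1+N\epsilon)\le1+n\epsilon$. Therefore

$$(1-\epsilon_{ij})^n\chi(n)\lesssim\psi_{ij}\min(1,n/N)^2.$$

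If $f_n\lesssim n^{-1-\nu}$ with $\nu\in\{\frac12,\frac32\}$, then (5) gives

$$[f(U_{ij})]\lesssim\psi_{ij}\sum_{n\ge1}n^{-1-\nu}\min(1,n/N)^2+[K_{ij}]\sum_{n=1}^Nn^{-\nu}.$$

The first sum is $O(N^{-\nu})$. The second is $O(1)$ for $\nu=\frac32$ and $O(N^{1/2})$ for $\nu=\frac12$. ∎

**Lemma B.3.** *$[\boldsymbol r]\lesssim N^{-1/2}\Psi$.*

*Proof.* We have $[u]=N^{-p-2}\lesssim N^{-3/2}\Psi$. By (2) and Lemmas A.2 and B.2,

$$[K_{ij}]\lesssim N^{-3/2}\Psi+\sum_{a<i,\,b<j}\omega_{ab}[K_{ab}].$$

Lemma A.1 gives $[K_{ij}]\lesssim N^{-3/2}\Psi$. Substituting this into Lemma B.2,

$$[\kappa_0(U_{ij})]+[\kappa(U_{ij})]\lesssim N^{-1/2}(\psi_{ij}+\Psi).\tag{7}$$

By (3), (6) and (7),

$$[B_{ij}]\lesssim N^{-1/2}\Psi+\sum_{a>i,\,b>j}\omega_{ab}[B_{ab}].$$

Lemma A.1 now gives $[B_{ij}]\lesssim N^{-1/2}\Psi$. Finally, (1), (6) and $\Theta(1)\asymp T$ yield

$$[\boldsymbol r]\lesssim\sum_{i,j} w_{ij}\big([B_{ij}]+[\kappa(U_{ij})]\big)\lesssim N^{-1/2}\Psi.\qquad∎$$

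**Corollary B.4.** *Every sequence of kernels with $T\le T_0$ has a uniformly convergent subsequence. Each eigenvalue converges along it.*

*Proof.* By Lemma B.3, the coefficients of index at least $N$ sum to $O(N^{-1/2})$, uniformly along the sequence. The coefficient sequences are therefore precompact in $\ell^1$. ∎

### B.3 Lower bound

**Lemma B.5.** *Let $k\ge2$ and $\rho_{ij}\le k^{-2}$. If $k$ is odd, assume also that $T([1,\min(i,j)))\ge k^{-2}$. Then $\lambda_k(\kappa(U_{ij}))\gtrsim k^{-d}$.*

*Proof.* Let $N=k^2$, let $n\ge N$ be even, and put $b=\mathbb E(-1)^X$. Then

$$\mathbb P(S_n\equiv k\bmod2)=\tfrac12\big(1+(-1)^kb^n\big).$$

For even $k$ this is at least $1/2$. For odd $k$, (4) gives

$$1-|b|\ge2\min\big(\mathbb P(X=0),\mathbb P(X=1)\big)\ge\frac{2e^{-T_0}}{\pi N},$$

so $b^n\le\exp(-2e^{-T_0}/\pi)$. In both cases the probability is at least a constant $c_0=c_0(T_0)>0$.

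By (4), $S_n$ dominates a binomial variable with parameters $(n,e^{-T_0})$, and $\mathbb ES_n\le ne^{T_0}$. Chebyshev's inequality gives an integer $D_1$ such that $\mathbb P(S_n<N)\le c_0/4$ for $n\ge D_1N$. Markov's inequality gives $D_2$ such that $\mathbb P(S_n>D_2N)\le c_0/4$ for $n\le2D_1N$. Both constants depend only on $T_0$.

Now take any even $n\in[D_1N,2D_1N]$. With probability at least $c_0/2$, the variable $S_n$ lies in $[N,D_2N]$ and has the parity of $k$. Lemma B.1 then gives $\mathbb E\mu_{k,S_n}\gtrsim k^{1-d}$.

Lemma A.3 gives $\epsilon_{ij}\lesssim1/N$. Also $1-\epsilon_{ij}\ge R_{ij}e^{-T_0}\ge\frac34e^{-T_0}$. For the same values of $n$, therefore,

$$(1-\epsilon_{ij})^n\ge\exp\Big(-\frac{n\epsilon_{ij}}{1-\epsilon_{ij}}\Big)\gtrsim1.$$

The coefficients of $\kappa$ at these $n$ sum to $\asymp N^{-1/2}=1/k$. Keeping only these terms in (5) proves the claim. ∎

**Proof of Theorem 4.1.** Take $N=k^2$. Lemmas B.1 and B.3 give $\lambda_k\lesssim k^{1-d}[\boldsymbol r]\lesssim k^{-d}\Psi$. By Lemma A.3, we may replace $\epsilon_{ij}$ by $\rho_{ij}$ in $\Psi$.

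For the lower bound, each series $q_iq_jB_{ij}-1$ has nonnegative coefficients. Hence $\lambda_k\gtrsim\sum_{i,j} w_{ij}\lambda_k(\kappa(U_{ij}))$, and every term is nonnegative. Apply Lemma B.5 to the pairs counted by $F_k$ or $F_k'$. ∎

## C Decay rates for tied and softly shared weights

### C.1 Partitions

Since $R$ has nonnegative entries, $T(\cdot)$ is monotone and superadditive. Since $R$ is positive semidefinite,

$$\sum_{i\in I,\,j\in I'}\omega_{ij}\le\sqrt{T(I)T(I')},\tag{8}$$

and so $\sqrt{T(\cdot)}$ is subadditive.

Removing the last element from an interval $I_a$ of a $k$-partition leaves an interval with $T(\cdot)<k^{-2}$. A singleton has $T(\cdot)=\alpha^2$. It follows that

$$\sqrt{T(I_a)}\le\frac1k+\alpha,\qquad\text{and}\qquad\sqrt{T(I_a)}\le\frac2k\ \text{ if }|I_a|\ge2.\tag{9}$$

**Lemma C.1.** *For a tying pattern and $k\ge1$,*

$$Q_k\le F_k\le4\sum_{i,j}\frac{w_{ij}}{(1+k^2\rho_{ij})^2}\lesssim Q_k .$$

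*If $T\ge1$, $L\ge2$ and $k\ge3$, then also $F_k'\ge Q_k/5$.*

*Proof.* If $i,j\in I_a$ and $w_{ij}>0$, then $R_{ij}=1$, and hence $\rho_{ij}<k^{-2}$. This proves the first inequality. The second is immediate.

For $i\in I_a$ and $j\in I_b$, superadditivity gives $1+k^2\rho_{ij}\ge\max(1,|a-b|)$. By (8), the sum is at most

$$\frac1T\sum_{a,b}\frac{T(I_a)+T(I_b)}{2\max(1,|a-b|)^2}\lesssim Q_k.$$

For the last claim, (9) excludes $M=1$. We show that $T(I_2)\ge k^{-2}$. This holds by construction if $M\ge3$. If $M=2$, then

$$1\le\sqrt T\le\frac1k+\alpha+\sqrt{T(I_2)}\le\frac13+2\sqrt{T(I_2)},$$

so $\sqrt{T(I_2)}\ge1/3\ge1/k$.

As $T(I_2)\ge\alpha^2$ too, (9) gives $T(I_1)\le4T(I_2)$. Every tied pair inside an interval $I_a$ with $a\ge2$ is counted by $F_k'$. Hence $F_k'\ge Q_k/5$. ∎

**Lemma C.2.** *For a tying pattern and $1\le l\le k$,*

$$F_k\ge\frac14\min\Big(1,\frac1{k\sqrt T}\Big),\qquad F_k\gtrsim\frac lkF_l .$$

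*Proof.* Take any interval $I$, form its own $k$-partition, and let $P$ be the sum of $T(\cdot)$ over the pieces. Every piece except possibly the last satisfies $\sqrt{T(\cdot)}\le kT(\cdot)$. Subadditivity gives $\sqrt{T(I)}\le kP+\sqrt P$. As in Lemma C.1, we conclude that

$$\sum_{i,j\in I:\ \rho_{ij}\le k^{-2}}\omega_{ij}\ \ge\ P\ \ge\ \frac14\min\Big(T(I),\frac{\sqrt{T(I)}}k\Big).\tag{10}$$

The choice $I=[L]$ proves the first claim.

Now let $I$ belong to the $l$-partition of $[L]$. If $I$ is a singleton, the left side of (10) equals $T(I)$. Otherwise $\sqrt{T(I)}\le2/l$ by (9), so the left side is at least $T(I)\,l/(8k)$. Summing over $I$ gives $F_k\ge Q_l\,l/(8k)$, and $Q_l\gtrsim F_l$ by Lemma C.1. ∎

**Proof of Theorem 4.3.** Since $\rho_{ii}=0$,

$$F_k\ge\sum_iw_{ii}=\frac{L}{\sum_{i,j}R_{ij}}\ge\frac1L.$$

Theorem 4.1 gives (a). Theorem 4.1 with $p=2$ and Lemma C.1 give the equivalences in (b), including the odd case. Lemma C.2 supplies $F_k\gtrsim1/k$. ∎

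### C.2 Full tying

Below we use the fact that $[n]^2$ contains $\asymp n\min(n,1+h)$ pairs with $|i-j|\le h$.

**Proof of Theorem 4.2.** Here $T=1$, $w_{ij}=L^{-2}$ and $\rho_{ij}=(i-j)^2/L^2$. Thus $F_k\asymp1/k+1/L$, and Theorem 4.3 gives the estimate for $k\ge2$. For $k=1$, use $\lambda_3\le\lambda_1\le1$.

For convergence, regard index $i$ as the interval $((i-1)/L,i/L]$, so that all arrays become step functions. By Lemma A.2, uniformly in $s,t,u$,

$$K_{st}=u+\int_0^s\!\!\int_0^tq_aq_b\,\kappa_1(U_{ab})\,db\,da+O(1/L),$$

$$B_{st}=1+\int_s^1\!\!\int_t^1\kappa_0(U_{ab})B_{ab}\,db\,da+O(1/L).$$

Take $L\le L'$. Let $\Delta(y)$ be the supremum of $|K^{(L)}_{st}(u)-K^{(L')}_{st}(u)|$ over $s,t\le y$ and $|u|\le1$. We have $q_s^2=K_{ss}(1)\in[1,e]$, and $\kappa_1$ is Lipschitz. Therefore $\Delta(y)\lesssim1/L+\int_0^y\Delta$, and Grönwall's inequality gives $\Delta(1)\lesssim1/L$.

So $K$, $q$ and $U$ are uniformly Cauchy in $L$. The same holds for $\kappa_0(U)$ and $\kappa(U)$, by uniform continuity. The same Grönwall argument, run from $1$ towards $0$, shows that $B$ is uniformly Cauchy. Hence $\Theta=\iint q_sq_tB_{st}\kappa(U_{st})\,ds\,dt$ converges uniformly. Since $\Theta(1)\asymp1$, so does $\boldsymbol r$, and the eigenvalue bounds pass to the limit. ∎

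### C.3 Classification

**Proof of Theorem 4.4.** *Necessity.* Put $a_k=k^d\lambda_k$. The sequence $F_k$ is nonincreasing. Theorem 4.3 and Lemma C.2 therefore give

$$a_1\asymp1,\qquad \frac lk\,a_l\lesssim a_k\lesssim a_l\quad(1\le l\le k),$$

where index $1$ is covered by $\lambda_3\le\lambda_1\le1$. These inequalities pass to limit kernels.

For a limit kernel, set $\varphi(k)=\sup_{l\ge1}a_l\min(1,l/k)$. Then $\varphi(k)\asymp a_k$, $\varphi$ is nonincreasing, and $k\varphi(k)$ is nondecreasing. Dividing by $\varphi(1)$ makes it admissible.

*Sufficiency.* Let $\varphi$ be admissible. Put $G(k)=k\varphi(k)$ and

$$\tilde G(y)=\inf_{l\ge1}G(l)(1+y/l),\qquad y\ge0.$$

The function $\tilde G$ is nonnegative, nondecreasing and concave. Admissibility gives $G(k)\le G(l)\max(1,k/l)$, so $G(k)\le\tilde G(k)\le2G(k)$.

Fix $J\ge1$. Let $G_J$ be the piecewise linear function that vanishes at $0$, agrees with $\tilde G$ at $1,2,4,\dots,2^J$, and is constant afterwards. It is concave, and $G(k)/2\le G_J(k)\le2G(k)$ for $1\le k\le2^J$. Writing $b_j\ge0$ for its drop in slope at $2^j$, we have

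$$G_J(y)=\sum_{j=0}^Jb_j\min(y,2^j),\qquad\sum_jb_j=\tilde G(1)\in[1,2].$$

We build the network from *stages*. A stage is a run of consecutive blocks that use one template, which is used nowhere else. Take $\alpha=2^{-J}$ and, for each $j\le J$, take $\lceil4^jb_j\rceil$ stages of length $2^{J-j}$, in any order. Then

$$T=\sum_j\lceil4^jb_j\rceil4^{-j}\in[1,4],\qquad L\ge\sqrt T/\alpha\ge2^J.$$

Within a stage, $\rho_{ii'}=\alpha^2(i-i')^2$. Counting pairs gives, for $k\le2^J$,

$$F_k\asymp\sum_j\lceil4^jb_j\rceil4^{-j}\min(1,2^j/k).$$

This sum lies between $G_J(k)/k$ and $(G_J(k)+2)/k$. Since $G(k)\ge1$, we get $F_k\asymp\varphi(k)$. Theorem 4.3, with $\lambda_3\le\lambda_1\le1$, gives $\lambda_k\asymp k^{-d}\varphi(k)$ for $1\le k\le2^J$. Let $J\to\infty$ along a subsequence from Corollary B.4. ∎

### C.4 Soft sharing

**Proof of Theorem 4.5.** Since $0<2/\beta\le2$, the function $e^{-|t|^{2/\beta}}$ is the characteristic function of a symmetric stable law. So $R$ is positive semidefinite, and we may take $\Phi=R^{1/2}$.

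The entries of $R$ lie in $[1/e,1]$, and $T([i,j))\le(i-j)^2/L^2$. Hence

$$T\in[1/e,1],\qquad w_{ij}\asymp L^{-2},\qquad\rho_{ij}\asymp|(i-j)/L|^{2/\beta}.$$

For $k\ge2$, Theorem 4.1 with $p=\lceil\beta\rceil$ gives

$$k^d\lambda_k\lesssim\frac1L+\int_0^\infty\frac{dt}{(1+k^2t^{2/\beta})^p}\lesssim\frac1L+k^{-\beta}.$$

For $i,j>L/2$ we have

$$T([1,\min(i,j)))\ge\frac{\lfloor L/2\rfloor^2}{eL^2}\ge\frac1{9e}>\frac1{25}.$$

Counting only such pairs gives $F_k\ge F_k'\gtrsim1/L+k^{-\beta}$ for $k\ge5$, and Theorem 4.1 gives the lower bound. The remaining frequencies follow from $1\ge\lambda_k\ge\lambda_{k+2}$. Corollary B.4 provides the limit kernel. ∎

## D Feed-forward networks and the shape of the kernel

**Proof of Lemma 5.2.** Use the notation of Section A.1. The backward pass is now

$$\boldsymbol\delta_L=\mathbf v,\qquad\mathbf e_i=\sqrt2\,\sigma'(\mathbf h_i)\odot\boldsymbol\delta_i,\qquad\boldsymbol\delta_{i-1}=W_i^T\mathbf e_i/\sqrt m.$$

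By the independence rule of the Master Theorem, $B_{Lj}=B_{jL}=0$ for $j<L$. By the same rule, $\langle\mathbf e_i,\mathbf e_j\rangle$ is a multiple of $B_{ij}$. Also $B_{i-1,j-1}=R_{ij}\langle\mathbf e_i,\mathbf e_j\rangle$.

Backward induction gives $\langle\mathbf e_i,\mathbf e_j\rangle=0$ for all $i\ne j$, so every cross-layer term of the NTK vanishes. The forward and backward recursions for $i=j$ involve $R$ only through $R_{ii}=1$. They are therefore those of FC-NTK. ∎

**Proof of Lemma 5.3.** The function $\boldsymbol r^{(L)}_{\rm tied}(u)$ does not depend on $d$. Its eigenvalues for $d=2$ are its Fourier coefficients in $\theta$, so Theorem 4.2 gives

$$1-\boldsymbol r^{(L)}_{\rm tied}(\cos\theta)=2\sum_{k\ge1}\lambda_k(1-\cos k\theta)\asymp\frac1L\sum_{k\ge1}\frac{1-\cos k\theta}{k^2}+\sum_{k\ge1}\frac{1-\cos k\theta}{k^3}.$$

The first sum on the right equals $\pi\theta/2-\theta^2/4$. Splitting the second at $k=1/\theta$ shows that it is $\asymp\theta^2\log(1/\theta)$.

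For $L=\infty$ we have $\sum_k k\lambda_k<\infty$. So $\theta\mapsto\boldsymbol r^{(\infty)}_{\rm tied}(\cos\theta)$ is $C^1$, and its derivative vanishes at $0$ and $\pi$. Geodesic distance from $\mathbf z$ is smooth, with unit gradient, away from $\pm\mathbf z$. Hence $\mathbf x\mapsto\boldsymbol r^{(\infty)}_{\rm tied}(\mathbf x^T\mathbf z)$ is $C^1$ on $\mathbb S^{d-1}$ for every $d$. An interpolant is a finite linear combination of such functions. ∎
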